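# Exponential Speed-Up by Underrelaxation of Entropy Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

Censor and Herman defined underrelaxed Bregman projections and proved that block-iterative algorithms built from them converge. We study how much faster such algorithms can be than Bregman's unrelaxed one. For Shannon's entropy and each $q>1$ we exhibit three convex sets in $R^4$ on which successive unrelaxed projections have error at least of order $k^{-2/(q-1)}$, from every starting point and in every order. On the same sets, cyclic projections with any fixed relaxation parameter in $(0,1)$ converge linearly from every starting point. In terms of worst-case iteration counts, this exponential gain is the largest possible for the entropy, up to constants in the exponent and a fixed power of the accuracy. For orthogonal projections onto a fixed number of sets the gain is at most a logarithmic factor. For general Bregman functions it has no bound, even for two lines in the plane.

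**Key Words.** convex feasibility, Bregman projections, entropy, underrelaxation, rate of convergence, lower bounds.

## 1 Introduction

The *convex feasibility problem* asks for a point in the nonempty intersection $C$ of closed convex sets $C_1,\dots,C_m\subseteq R^n$. Let $P_i$ be the *Bregman projection* onto $C_i$ with respect to a function $f$ with zone $S$ (see Section 7). Bregman's algorithm [7] is
$$z^{k+1}=P_{i(k)}z^k, \tag{1}$$
where $\{i(k)\}_{k\ge0}$ is a *control sequence*. Extending the work of De Pierro and Iusem [11] on linear sets, Censor and Herman [8] defined the *underrelaxed projection* $P_{i,\lambda}$ onto a general convex set by
$$\nabla f(P_{i,\lambda}z)=(1-\lambda)\nabla f(z)+\lambda\nabla f(P_iz),\qquad 0\le\lambda\le1. \tag{2}$$
They proved convergence of a block-iterative scheme, modeled on that of Aharoni and Censor [1], which uses these operators.

No rate of convergence is given in [8]. The case for underrelaxation is made there by a consistent tomography problem, solved with orthogonal projections, on which $\lambda=0.01$ does much better than $\lambda=1$. The authors point out that they have no such evidence for non-orthogonal projections.

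Much has been learned about rates since then. For orthogonal projections they are governed by error bounds. Borwein, Li and Yao [6] derive polynomial rates for semialgebraic sets, and Luke, Teboulle and Thao [13] show that a linear error bound is, in a suitable sense, necessary for linear convergence. Oswald and Zhou [14] estimate the effect of the relaxation parameter on the linear rate of Kaczmarz's method.

For Bregman projections, linear rates were obtained by Bargetz and Medjic [3] for subspaces, and by Kostic and Salzo [12] for affine sets with a common point in the zone. Sublinear bounds are given by Peyré [15]. Thibault et al. [18] improve the local linear rate of Sinkhorn's algorithm by overrelaxation. Azizian et al. [2] show that Bregman proximal methods can have quite different rates at boundary and at interior solutions. We know of no earlier example in which underrelaxation turns sublinear convergence of entropy projections into linear convergence.

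This leaves three questions. (i) Can underrelaxation improve the order of convergence of entropy projections, in a way that no control sequence in (1) can match? (ii) How large can the gain be, for the entropy and for orthogonal projections? (iii) Is there a bound on the gain that holds for all Bregman functions?

Theorem 5 answers (i) affirmatively. Its three sets are nonlinear, which is the case for which (2) was introduced, and their only common point lies on the boundary of the zone. Every sequence (1) has error at least of order $k^{-2/(q-1)}$, where $q>1$ is a parameter of the sets. Yet the scheme of [8] converges linearly whenever its control is almost cyclic and the nonzero weights of the sets stay away from $0$ and $1$.

For (ii) and (iii), let $N_1(\delta)$ be the number of steps that the cyclic algorithm (1) needs to come within distance $\delta$ of $C$, in the worst case over starting points in a fixed Bregman ball. Let $N_*(\delta)$ be the corresponding number for the scheme of [8] with the best possible weights and relaxation parameters. Theorems 5, 6 and 9 give the following picture for small $\delta$, with $K$ depending on the problem and the ball.

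| Function $f$ | Bound on the gain | Example |
|---|---|---|
| $\frac12\lVert z\rVert^2$ | $N_1(\delta)\le m+K\log(1/\delta)\,N_*(\delta/2)$ | |
| $\sum_j z_j\log z_j$ | $N_1(\delta)\le K\delta^{-5}e^{KN_*(\delta/2)}$ | $N_*=O(\log(1/\delta))$, $N_1=\Omega(\delta^{-(q-1)/2})$ |
| general | none | $N_*=O(\log(1/\delta))$, $N_1$ of arbitrarily fast growth |

The first row follows from standard error-bound arguments and is included for comparison.

Section 2 fixes the scheme and the iteration counts. The entropy example is constructed in Section 3, and its rates are proved in Section 4. Section 5 bounds the gain, and Section 6 treats general Bregman functions. The results that we quote are collected in an Appendix (Section 7).

## 2 The Block-Iterative Scheme and Its Iteration Counts

Throughout, $f$ is both a Bregman and a Legendre function, with zone $S=\operatorname{int}(\operatorname{dom}f)$. The sets $C_i\subseteq\operatorname{cl}S$ are closed and convex, each of them meets $S$, and $C\ne\emptyset$. We do not require that $C$ meet $S$. An unmarked norm is Euclidean, and $\operatorname{dist}$ is Euclidean distance.

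Let $P_{m+1}$ be the identity. The scheme of [8, Equation (27)] starts from $z^0\in S$ and sets
$$\nabla f(z^{k+1})=\sum_{i=1}^{m+1}w_i^k\,\nabla f(P_iz^k),\qquad w_i^k\ge0,\quad\sum_{i=1}^{m+1}w_i^k=1. \tag{3}$$
For $i\le m$, the number $w_i^k$ is the product of a block weight and a relaxation parameter. Put $I(k):=\{i\le m\mid w_i^k>0\}$. The *cyclic algorithm with parameter* $\lambda$ has $i(k)=(k\bmod m)+1$, $w_{i(k)}^k=\lambda$ and $w_{m+1}^k=1-\lambda$. A *sweep* consists of $m$ of its steps.

By [8, Equation (31)], for every $a\in\operatorname{cl}S$,
$$D_f(a,z^{k+1})\le\sum_{i=1}^{m+1}w_i^kD_f(a,P_iz^k). \tag{4}$$
Together with Theorem 11 this gives, for every $c\in C$,
$$D_f(c,z^{k+1})\le D_f(c,z^k)-\sum_{i=1}^mw_i^kD_f(P_iz^k,z^k). \tag{5}$$

By the *entropy* we mean $f(z)=\sum_jz_j\log z_j$ on $R^n_+$. For it, (3) is a weighted geometric mean in each coordinate, and
$$D_f(a,z)=\sum_j\Big(a_j\log\frac{a_j}{z_j}-a_j+z_j\Big) \tag{6}$$
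is jointly convex. Since $(t\log t)''=1/t$,
$$D_f(a,z)\ge\frac{\|a-z\|^2}{2\rho}\qquad\text{for } a\in[0,\rho]^n,\ z\in(0,\rho]^n. \tag{7}$$

Our linear rate for the entropy holds under the following condition.

**Condition 1** *There are $\varepsilon\in(0,1/2]$ and an integer $L\ge1$ such that, for all $k\ge0$:*

*(i) $\varepsilon\le w_i^k\le1-\varepsilon$ for every $i\in I(k)$;*

*(ii) $I(k)\cup\dots\cup I(k+L-1)=\{1,\dots,m\}$.*

The cyclic algorithm satisfies Condition 1 for every $\lambda\in(0,1)$. Variable blocks and simultaneous steps are also allowed. What the upper bound in (i) forbids is a full, or nearly full, step onto a single set.

To compare algorithms, fix $c\in C$ and $R>0$, and let
$$X:=\{z\in S\mid D_f(c,z)\le R\}. \tag{8}$$
This set is nonempty and bounded. By (5), it is mapped into itself by each $P_i$ and by each step (3).

**Definition 2** *For $\delta>0$, call the first $k$ with $\operatorname{dist}(z^k,C)<\delta$ the hitting time of a sequence. Let $N_1(\delta)$ be the supremum over $z^0\in X$ of the hitting time of the cyclic algorithm with $\lambda=1$. Let $N_*(\delta)$ be the supremum over $z^0\in X$ of the smallest hitting time obtainable from (3).*

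The weights in the definition of $N_*$ are unrestricted and may depend on $z^0$ and $\delta$.

## 3 An Example: Three Sets and Their Entropy Projections

In this section and the next, $f$ is the entropy on $R^4_+$ and $q>1$ is fixed. We write $z=(x_1,x_2,x_3,y)$. For $\{i,j,l\}=\{1,2,3\}$ define
$$C_i:=\{z\in R^4_+\mid x_j-x_i\ge y^q,\quad x_l-x_i\ge y^q,\quad x_j+x_l-3x_i\ge2y^q\}. \tag{9}$$
These sets are closed and convex. The point with $x_j=x_l=4$ and $x_i=y=1$ satisfies the inequalities of $C_i$ strictly. Adding the last inequalities of the three sets gives $-(x_1+x_2+x_3)\ge6y^q$, so $C=\{0\}$.

Since $D_f(0,z)=\|z\|_1$, the choice $c=0$, $R=1$ gives $X=\{z>0\mid\|z\|_1\le1\}$. On $X$ we use the nonnegative quantities
$$d_j:=-\log x_j,\qquad W:=d_1+d_2+d_3.$$
We call $d_j$ the *depth* of the $j$-th coordinate. A step (3) averages depths with the weights $w_i^k$.

The idea of the construction is as follows. When the depths are large, $P_i$ acts roughly by
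$$(d_i,d_j,d_l)\mapsto(W+\min(d_j,d_l),\,0,\,0).$$
A full projection puts all the depth into one coordinate. The minimum then vanishes at the next step, and $W$ hardly grows. An underrelaxed projection leaves depth in several coordinates, so $W$ grows geometrically. Finally, $y$ decreases in proportion to the Lagrange multipliers, which are of the size of the depths. The next proposition supplies the exact statements that we need.

**Proposition 3** *Let $z\in X$ and $z'=P_iz$, let primes denote quantities evaluated at $z'$, and put $\mu:=\min(d_j,d_l)$ and $s:=W'-W$. Then $s\ge0$, $y'\le y$, and:*

*(i) $d_i'\ge W/3$;*

*(ii) $\min(d_j',d_l')=\mu-s$ and $d_i'\ge\mu-s+\log(3/2)$;*

*(iii) $\mu-q\log(1/y')\le s\le(y')^{-q}$;*

*(iv) $(y')^{1-q}-y^{1-q}\le q(q-1)W$;*

*(v) if $\max(x_j,x_l)\ge y^q$, then $W'\le\max\{W+\log3,\ 3q\log(1/y')\}$.*

**Proof.** The point $z'$ lies in $X$, and Slater's condition holds. Hence there are Karush–Kuhn–Tucker multipliers $t_j,t_l,t\ge0$ for the three inequalities in (9), with
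$$d_j'=d_j-t-t_j,\qquad d_l'=d_l-t-t_l,\qquad d_i'=d_i+3t+t_j+t_l, \tag{10}$$
$$\log(y/y')=q\,(y')^{q-1}r,\qquad r:=2t+t_j+t_l. \tag{11}$$
Adding the equations (10) shows that $s=t\ge0$, and (11) gives $y'\le y$.

Label the indices so that $x_j'\ge x_l'$. By the third inequality in (9), the slacks of the first two at $z'$ add up to at least $x_i'>0$. The larger slack is therefore positive, and $t_j=0$. Since $e^sx_l\le x_l'\le x_j'=e^sx_j$, we have
$$x_j'=\max(x_j',x_l')=e^s\max(x_j,x_l). \tag{12}$$

As $x_i'$ is the smallest of the three coordinates, $d_i'\ge W'/3\ge W/3$, which is (i). Statement (ii) follows from (12) and $3x_i'\le2x_j'$.

The lower bound in (iii) follows from (12) and $x_j'\ge(y')^q$. For the upper bound, (11) and $y\le1$ give
$$s\le r\le(y')^{1-q}\log(1/y')\le(y')^{-q}.$$

Next, (11) gives
$$(y')^{1-q}-y^{1-q}=(q-1)\int_{y'}^y\tau^{-q}\,d\tau\le(q-1)(y')^{1-q}\log(y/y')=q(q-1)r.$$
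Since $r=(d_j-d_j')+(d_l-d_l')\le W$, this proves (iv).

For (v) we may assume that $s>\log3$. The third inequality is then active, so
$$3x_i'=x_j'+x_l'-2(y')^q\ge x_j'+x_i'-(y')^q.$$
By (12), $x_j'\ge3y^q\ge3(y')^q$. Hence $x_i'\ge(y')^q$, and so $W'\le3q\log(1/y')$. ■

The only other ingredient is combinatorial. It says that, under Condition 1, a quantity supplied to one coordinate at a time is soon present in two, at a moment when the third set is used.

**Lemma 4** *Let $m=3$, let Condition 1 hold, and let $\alpha\ge0$. Suppose that vectors $a^k\in R^3_+$, $k\ge k_0$, satisfy*
$$a_j^{k+1}\ge w_4^ka_j^k+w_j^k\alpha,\qquad j=1,2,3. \tag{13}$$
*Then there are $k\in[k_0,k_0+2L)$ and $i\in I(k)$ such that $a_j^k\ge\varepsilon^{2L}\alpha$ for both indices $j\ne i$.*

**Proof.** Let $J_k:=\{j\mid a_j^k\ge\varepsilon^{k-k_0}\alpha\}$. By (13), $J_{k+1}\supseteq I(k)$. If $|I(k)|\le1$, then $w_4^k\ge\varepsilon$, and so $J_{k+1}\supseteq J_k\cup I(k)$. In particular, once $J_k$ has at least two elements, so do all later sets.

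If $|I(k)|\ge2$ for some $k\in[k_0,k_0+L)$, it follows that $|J_{k_0+L}|\ge2$. Otherwise $J_{k_0+L}=\{1,2,3\}$ by Condition 1(ii).

Choose distinct $j,l\in J_{k_0+L}$ and let $i$ be the third index. Let $k$ be the first index not less than $k_0+L$ with $i\in I(k)$. Then $k<k_0+2L$. At every step from $k_0+L$ to $k-1$ the block either equals $\{j,l\}$ or has at most one element. Either kind of step retains both $j$ and $l$, so $j,l\in J_k$. ■

## 4 A Separation Theorem

We can now compare the two kinds of algorithm. Part (a) puts no restriction on the control, so it also covers greedy, random and optimally chosen orders.

**Theorem 5** *Let $f$ be the entropy on $R^4_+$, let $q>1$, and let $C_1,C_2,C_3$ be given by (9).*

*(a) For every $z^0>0$ and every control sequence, the unrelaxed iterates (1) satisfy*
$$\liminf_{k\to\infty}k^{2/(q-1)}\|z^k\|_1>0. \tag{14}$$

*(b) If Condition 1 holds, there is a constant $K$, depending only on $q$, $\varepsilon$ and $L$, such that the iterates (3) satisfy*
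$$\|z^k\|_1\le Ke^{-k/K}\qquad\text{for all } z^0\in X \text{ and } k\ge0. \tag{15}$$
*From any other $z^0>0$ the same bound holds after a finite shift of the index.*

**Proof.** We write $y_k$, $W_k$ and $d^k$ for the values of $y$, $W$ and $(d_1,d_2,d_3)$ at $z^k$. For sequences in $X$, Proposition 3 shows that $y_k$ is nonincreasing and $W_k$ is nondecreasing.

*Proof of (a).* If the sequence never enters $X$, then (14) is trivial. Otherwise we may shift the index so that every $z^k$ lies in $X$ and in one of the three sets. A point of any of these sets has two $x$-coordinates that are at least $y^q$. Thus Proposition 3(v) applies at every step, whichever set is used. By induction,
$$W_k\le W_0+k\log3+3q\log(1/y_k).$$

Fix $N\ge1$ and put $Y:=y_N^{1-q}$. Summing Proposition 3(iv) over the first $N$ steps gives
$$Y\le y_0^{1-q}+q(q-1)N\Big(W_0+N\log3+\frac{3q}{q-1}\log Y\Big).$$
Since $\log Y\le\sqrt Y$, we obtain $Y\le K_0(N^2+N\sqrt Y)$ with $K_0$ independent of $N$. Hence $Y=O(N^2)$, which implies (14).

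*Proof of (b).* By Theorem 12 every sequence converges to $0$, and so enters $X$. It therefore suffices to treat $z^0\in X$. Put $\beta:=\varepsilon^{2L+1}/4$.

*Step 1: $W_k$ grows at least linearly.* Define $b_j:=W+d_j$ and $V:=\min_jb_j$, so that $0\le V\le4W/3$. The $b_j$ are averaged by (3). By Proposition 3(ii), the projection $P_i$ satisfies
$$b_j',\,b_l'\ge\min(b_j,b_l),\qquad b_i'\ge\min(b_j,b_l)+\log(3/2).$$
Consequently $V_k:=V(z^k)$ is nondecreasing. Moreover, for any $k_0$, the numbers $a_j^k:=b_j(z^k)-V_{k_0}$ satisfy (13) with $\alpha=\log(3/2)$.

Take $k$ and $i$ from Lemma 4. At $P_iz^k$ all three of the $b_j$ are at least $V_{k_0}+\varepsilon^{2L}\alpha$. At the other points averaged in (3) they are at least $V_{k_0}$. Since $w_i^k\ge\varepsilon$,
$$V_{k_0+2L}\ge V_{k+1}\ge V_{k_0}+\varepsilon^{2L+1}\log(3/2).$$
As $\frac34\log(3/2)>\frac14$, it follows that
$$W_{2L\nu}\ge\beta\nu,\qquad\nu=0,1,2,\dots. \tag{16}$$

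*Step 2: $y_k$ decreases geometrically.* Fix $N$ and put
$$B:=\frac q\varepsilon\big(1+\log(1/y_N)\big)>1.$$
We shall show that $N$ is at most a constant multiple of $B$.

Let $k<N$ and $i\in I(k)$, and use the notation of Proposition 3 with $z=z^k$. All points averaged in (3) lie in $X$, so
$$\log(1/y_N)\ge\log(1/y_{k+1})\ge\varepsilon\log(1/y').$$
Thus $q\log(1/y')\le B$, and Proposition 3(iii) gives
$$\mu-B\le s\le e^B. \tag{17}$$

Now let $k_0+2L\le N$. By Proposition 3(i), the vectors $a^k:=d^k$ satisfy (13) with $\alpha=W_{k_0}/3$. Lemma 4 provides $k\in[k_0,k_0+2L)$ and $i\in I(k)$ for which $\mu\ge\beta W_{k_0}$. At this step $W_{k+1}\ge W_k+\varepsilon s$. By (17), therefore,
$$W_{k_0}\le\frac{2e^B}\beta,\qquad W_{k_0+2L}\ge W_{k_0}+\varepsilon(\beta W_{k_0}-B). \tag{18}$$

Set
$$\nu_1:=\lceil2B/\beta^2\rceil,\qquad\nu_2:=\lceil B/\log(1+\varepsilon\beta/2)\rceil,$$
and suppose that $N\ge2L(\nu_1+\nu_2+1)$. By (16), $W_{2L\nu_1}\ge2B/\beta$. From then on, the second inequality in (18) multiplies $W$ by at least $1+\varepsilon\beta/2$ every $2L$ steps. Hence
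$$W_{2L(\nu_1+\nu_2)}\ge\frac{2B}\beta\,e^B>\frac{2e^B}\beta,$$
contrary to the first inequality in (18).

It follows that $N<2L(\nu_1+\nu_2+1)\le K_1(1+\log(1/y_N))$, where $K_1$ depends only on $q$, $\varepsilon$ and $L$. In other words,
$$y_N\le e^{1-N/K_1}\qquad\text{for all }N\ge0. \tag{19}$$

*Step 3: the other coordinates follow.* The sequence $\rho_k:=\|z^k\|_1$ is nonincreasing by (5). Fix $k_0$, write $\rho:=\rho_{k_0}$, and define $\gamma$ by $\rho_{k_0+L}=(1-\gamma)\rho$. For $k_0\le k<k_0+L$ and $i\in I(k)$, inequalities (5) and (7) give
$$\|P_iz^k-z^k\|_\infty\le\Delta:=\rho\sqrt{2\gamma/\varepsilon}.$$
A geometric mean lies between the smallest and the largest of its terms, so also $\|z^{k+1}-z^k\|_\infty\le\Delta$. By Condition 1(ii), $z^{k_0}$ is within $L\Delta$ of each $C_i$ in the maximum norm.

On $C_i$ we have $3x_i-x_j-x_l\le0$, so this expression is at most $5L\Delta$ at $z^{k_0}$. Summing over $i$ gives $\rho-y_{k_0}\le15L\Delta$. If $y_{k_0}\le\rho/2$, this forces $\gamma\ge\gamma_0:=\varepsilon/(1800L^2)$. In all cases, then,
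$$\rho_{k_0+L}\le\max\{(1-\gamma_0)\rho_{k_0},\ 2y_{k_0}\}.$$

Let $\theta:=\max\{1-\gamma_0,\,e^{-L/K_1}\}<1$. By (19) and induction, $\rho_{L\nu}\le2e\,\theta^{\nu-1}$ for all $\nu\ge0$. This proves (15). ■

For instance, with $q=3$ no ordering of exact projections does better than order $1/k$, while the cyclic algorithm converges linearly both for $\lambda=0.01$ and for $\lambda=0.99$. We have made no attempt to optimize $K$.

## 5 Upper Bounds on the Gain from Underrelaxation

We return to the general setting of Section 2. The next theorem shows that orthogonal projections admit no exponential separation, and that the entropy admits essentially nothing larger.

**Theorem 6** *Let $X$, $N_1$ and $N_*$ be as in (8) and Definition 2.*

*(a) If $f(z)=\frac12\|z\|^2$ and $\rho:=\sqrt{2R}$, then*
$$N_1(\delta)\le m+8m^2\log(\rho/\delta)\,N_*(\delta/2),\qquad0<\delta\le\rho. \tag{20}$$

*(b) If $f$ is the entropy, there is a constant $K$, depending on the sets and on $X$, such that*
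$$N_1(\delta)\le K\delta^{-5}\exp\big(KN_*(\delta/2)\big),\qquad0<\delta\le1. \tag{21}$$

**Proof.** Both counts are compared with
$$\eta:=\inf\Big\{\max_i\operatorname{dist}(z,C_i)\ \Big|\ z\in X,\ \operatorname{dist}(z,C)\ge\delta\Big\}. \tag{22}$$
If no such $z$ exists, then $N_1(\delta)=0$. Otherwise $\eta>0$, because $\operatorname{cl}X$ is compact.

We use two observations. First, an unrelaxed sweep from $z$ visits every set. The squares of its $m$ step lengths therefore sum to at least $\max_i\operatorname{dist}(z,C_i)^2/m$.

Second, let $z,u\in S$ and $p=P_iu$. In Theorem 11, split $z-p$ as $(z-a)+(a-p)$, where $a$ is the point of $C_i$ nearest to $z$. This yields
$$D_f(z,p)\le D_f(z,u)-D_f(p,u)+\|\nabla f(p)-\nabla f(u)\|\operatorname{dist}(z,C_i). \tag{23}$$

*Proof of (a).* Let $z\in X$ have distance $d\ge\delta$ from $C$. Its nearest point in $C$ also lies in the ball $X$. The segment joining these two points contains a point at distance exactly $\delta$ from $C$. Convexity of $\operatorname{dist}(\cdot,C_i)$ then gives $\max_i\operatorname{dist}(z,C_i)\ge d\eta/\delta$.

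By (5) and the first observation, a sweep from $z$ multiplies the squared distance to $C$ by at most $1-\eta^2/(m\delta^2)$. The initial distance is at most $\rho$, so
$$N_1(\delta)\le m+2m^2(\delta/\eta)^2\log(\rho/\delta).$$

Now start (3) at a point $z$ attaining (22). The last two terms of (23) sum to at most $\eta^2/2$. By (4), whatever the weights,
$$\|z^k-z\|^2\le k\eta^2. \tag{24}$$
If $\operatorname{dist}(z^k,C)<\delta/2$, then $\|z^k-z\|>\delta/2$. Hence $(\delta/\eta)^2\le4N_*(\delta/2)$, and (20) follows.

*Proof of (b).* Choose $\rho\ge1$ with $X\subseteq(0,\rho]^n$. By (5), (7) and the first observation, a sweep that starts at distance at least $\delta$ from $C$ lowers $D_f(c,\cdot)$ by at least $\eta^2/(2\rho m)$. Therefore
$$N_1(\delta)\le2\rho m^2R/\eta^2. \tag{25}$$

Next we show that logarithms can grow at most geometrically. Let $\Gamma(u):=1+\|\log u\|$, with the logarithm taken by coordinates, and fix points $a^i\in C_i\cap S$. By (6), uniformly for $u\in X$,
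$$D_f(a^i,u)=\sum_ja_j^i\,|\log u_j|+O(1).$$
Since $P_iu\in X$ and $D_f(a^i,P_iu)\le D_f(a^i,u)$, there is $A\ge2$ with $\Gamma(P_iu)\le A\Gamma(u)$ for all $u\in X$ and all $i$. Thus every sequence (3) in $X$ satisfies
$$\Gamma(z^k)\le A^k\Gamma(z^0),\qquad\|\nabla f(P_iz^k)-\nabla f(z^k)\|\le2A^{k+1}\Gamma(z^0).$$

Choose $z\in X$ with $\operatorname{dist}(z,C)\ge\delta$ and $\operatorname{dist}(z,C_i)\le2\eta$ for all $i$. By (4) and (23), and on summing a geometric series,
$$D_f(z,z^k)\le D_f(z,z^0)+8\eta A^k\Gamma(z^0). \tag{26}$$

It remains to choose the starting point. Fix $\bar z\in X$, independently of $\delta$, and an upper bound $M\ge1$ for $D_f(\cdot,\bar z)$ on $[0,\rho]^n$. Put
$$\tau:=\frac{\delta^2}{16\rho M},\qquad z^0:=(1-\tau)z+\tau\bar z.$$
By convexity, $z^0\in X$ and $D_f(z,z^0)\le\delta^2/(16\rho)$. Since $z^0\ge\tau\bar z$, we also have $\Gamma(z^0)\le K_2\delta^{-1/2}$, with $K_2$ independent of $\delta$.

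For some weights and some $k\le N_*(\delta/2)$ we have $\operatorname{dist}(z^k,C)<\delta/2$. Then $D_f(z,z^k)\ge\delta^2/(8\rho)$ by (7), and (26) gives
$$1/\eta\le128\,\rho K_2\,\delta^{-5/2}A^{N_*(\delta/2)}.$$
Substitution into (25) proves (21). ■

**Remark 7** (i) For the sets (9), Theorem 5 gives $N_*(\delta)=O(\log(1/\delta))$ and $N_1(\delta)=\Omega(\delta^{-(q-1)/2})$. If $q>11$, there is therefore $\kappa>0$ such that, for all small $\delta$,
$$N_1(\delta)\ge\delta^{-5}\exp\big(\kappa N_*(\delta/2)\big).$$
So the exponential in (21) cannot be replaced by a subexponential function. Taking $q$ larger shows that this remains true with any fixed power of $\delta$ in front.

(ii) The linear rate in Theorem 5 occurs without a linear error bound. The point $(0,0,0,\delta)$ has distance $\delta$ from $C$, and distance at most $\sqrt2\,\delta^q$ from each set (9). By the argument for (24), orthogonal projections started there need more than $\delta^{2-2q}/8$ steps to halve the error, with any weights in (3).

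## 6 A Second Example: Two Lines in the Plane

For a general Bregman function the gain has no bound. We show this with the coordinate axes
$$C_1=\{z\in R^2\mid z_1=0\},\qquad C_2=\{z\in R^2\mid z_2=0\}.$$
In the variable $\xi=(u,v):=\nabla f(z)$, projecting onto these lines amounts to minimizing the conjugate $f^*$ along one coordinate.

Powell [16] showed that exact coordinate minimization can cycle. Bolte and Pauwels [5] constructed a planar convex function for which it spirals without converging. We borrow the spiraling mechanism. Here, however, the function must be strictly convex, and we need control of all orbits, both relaxed and unrelaxed. The following explicit construction provides this.

**Proposition 8** *Let $\sigma:R\to R$ be odd, continuous and strictly increasing, with $|\sigma(t)|\le|t|$. Let $\psi$ be the inverse of $t\mapsto t+\sigma(t)$. There is a Bregman and Legendre function $f$ with zone $R^2$ such that, in the variable $\xi$,*
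$$P_1:(u,v)\mapsto(-\psi(v),v),\qquad P_2:(u,v)\mapsto(u,\psi(u)), \tag{27}$$
*and*
$$\tfrac12\|\xi\|\le\|z\|\le8\|\xi\|. \tag{28}$$

**Proof.** Define $h$ and $\phi$ by $h(0)=\phi(0)=0$ and
$$h'(t)=\tfrac16\sigma(t/3),\qquad\phi'(t)=h'(\sigma(t)).$$
Both functions are even, strictly convex and continuously differentiable, and $0\le\phi(t)\le h(t)\le t^2/36$. Put
$$G_1(u,v):=v^2+h(u+v)+\phi(u),\qquad G_2(u,v):=G_1(v,-u),\qquad G_0(u,v):=h(u)+h(v),$$
$$g:=\max_{0\le\theta\le1}\big\{\theta G_1+(1-\theta)G_2+\theta(1-\theta)G_0\big\}. \tag{29}$$

Each function in braces is strictly convex and the maximum is attained, so $g$ is strictly convex. The rotation $(u,v)\mapsto(v,-u)$ exchanges $G_1$ and $G_2$ and preserves $G_0$, so it preserves $g$. From $\max(G_1,G_2)\le g\le\max(G_1,G_2)+G_0/4$ we obtain
$$\tfrac12\|\xi\|^2\le g(\xi)\le2\|\xi\|^2. \tag{30}$$

For $\xi\ne0$ we have $G_0>0$, so the maximizing $\theta$ is unique. By Danskin's theorem [10], $g$ is then differentiable at $\xi$, and its gradient is that of the maximizing function. At $0$, (30) gives $\nabla g=0$.

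Thus $g$ is a Legendre function. Its conjugate $f:=g^*$ is finite by (30). By [17, Theorem 26.5], $f$ is a Legendre function, and $\nabla f$ is a homeomorphism of $R^2$ with inverse $\nabla g$. In particular, $z=\nabla g(\xi)$. Convexity gives
$$g(\xi)\le\langle z,\xi\rangle,\qquad\|z\|\,\|\xi\|\le\max_{\|\zeta\|\le2\|\xi\|}g(\zeta),$$
and with (30) these yield (28).

The identity $D_f(a,z)=f(a)+g(\xi)-\langle a,\xi\rangle$ shows that the level sets of $D_f(a,\cdot)$ are bounded. The other requirements of Definition 10 hold because $f$ is strictly convex and continuously differentiable on all of $R^2$.

To find the projections, take $t>0$ and $(u,v)=(-t,\,t+\sigma(t))$. At this point
$$\partial_uG_1=h'(\sigma(t))-\phi'(t)=0.$$
Moreover, $v-u\le3t$ and $h(3t)\le3t\,h'(3t)=t\sigma(t)/2$. Hence
$$G_1-G_2-G_0\ge v^2-u^2-4h(3t)\ge2t\sigma(t)-2t\sigma(t)=0.$$
The left-hand side is the derivative at $\theta=1$ of the concave function of $\theta$ in (29). The maximizer is therefore $\theta=1$, and $\partial_ug=0$ at this point.

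Since $g$ is even, $\partial_ug(-\psi(v),v)=0$ for every $v$. The point with gradient $(-\psi(v),v)$ thus lies on $C_1$, and its gradient differs from $(u,v)$ by a normal to $C_1$. By Theorem 11 it is the projection. This proves the formula for $P_1$, and the one for $P_2$ follows from the rotational symmetry. ■

**Theorem 9** *Let $\{e_k\}_{k\ge0}$ be any sequence of positive numbers tending to $0$. There is a Bregman and Legendre function with zone $R^2$ for which the cyclic algorithm on the two coordinate axes behaves as follows.*

*(a) For $\lambda=1$ and every starting point, either $z^1=0$, or $\|z^k\|\ge e_k$ for all large $k$. The first case occurs only on the curve $\partial f/\partial z_2=0$.*

*(b) For every fixed $\lambda\in(0,1)$, the iterates converge linearly to $0$, uniformly for starting points in any bounded set.*

**Proof.** Choose a strictly decreasing sequence $b_k\to0$ with $b_{2k}\ge2e_k$. Next choose a continuous nondecreasing function $\omega:[0,\infty)\to[0,1]$ which vanishes only at $0$ and satisfies
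$$b_{k+1}\,\omega(b_{k+1})\le b_k-b_{k+1},\qquad k\ge0.$$
Piecewise linear interpolation of sufficiently small decreasing values gives such a function. Apply Proposition 8 with $\sigma(t):=t\,\omega(|t|)$. Then $\psi(b_k)\ge b_{k+1}$ for all $k$, and $\psi$ is differentiable at $0$ with $\psi'(0)=1$.

*Proof of (a).* Let $t_0$ be the absolute value of the second coordinate of $\xi^0$, and put $t_{k+1}:=\psi(t_k)$. If $t_0=0$, then $z^1=0$ by (27). Otherwise (27) shows that $\xi^k$ has a coordinate of absolute value $t_k>0$ for every $k$.

Choose $k_0$ with $b_{k_0}\le t_0$. Since $\psi$ is increasing, $t_k\ge b_{k+k_0}\ge b_{2k}$ for $k\ge k_0$. By (28), $\|z^k\|\ge e_k$ for these $k$.

*Proof of (b).* By (2) and (27), a sweep is the continuous map $T(u,v)=(u',v')$, where
$$u'=(1-\lambda)u-\lambda\psi(v),\qquad v'=(1-\lambda)v+\lambda\psi(u').$$
It is differentiable at its fixed point $0$. The derivative is a successive relaxation matrix of the classical kind (cf. Young [19]), with characteristic polynomial
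$$\chi(\zeta)=\zeta^2-(2-2\lambda-\lambda^2)\zeta+(1-\lambda)^2.$$
Here $0<\chi(0)<1$, $\chi(1)=2\lambda^2>0$ and $\chi(-1)=4(1-\lambda)>0$. Both roots therefore lie in the open unit disc.

Consequently there are a norm $|\cdot|$, a number $\theta<1$, and an open ball $U$ of this norm centered at $0$, such that $|T\xi|\le\theta|\xi|$ on $U$. By Theorem 12 every orbit tends to $0$. The open sets $T^{-\nu}(U)$, $\nu\ge0$, thus increase to the whole plane, and any bounded set lies in one of them. This gives uniform linear convergence of $\xi^{2\nu}$. Since $\|\xi^{2\nu+1}\|\le2\|\xi^{2\nu}\|$, assertion (b) follows from (28). ■

In this example $N_*(\delta)=O(\log(1/\delta))$. By choosing $\{e_k\}$ to decrease slowly enough, $N_1(\delta)$ can be made to exceed any prescribed monotone function of $\delta$ for all small $\delta$. Hence no inequality like (20) or (21) holds for all the functions admitted by the convergence theorem of [8].

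## 7 Appendix: Quoted Results on Bregman Functions

For a convex function $f$ that is differentiable on an open convex set $S$, the *Bregman distance* is
$$D_f(a,z):=f(a)-f(z)-\langle\nabla f(z),a-z\rangle,\qquad a\in\operatorname{cl}S,\ z\in S.$$
The projection $P_iz$ is the minimizer of $D_f(\cdot,z)$ over $C_i$.

**Definition 10** *As in [8, Definition 7], $f$ is a Bregman function with zone $S$ when the following hold.*

*(i) It is continuous and strictly convex on $\operatorname{cl}S$, and continuously differentiable on $S$.*

*(ii) For each $a\in\operatorname{cl}S$, the sublevel sets of $D_f(a,\cdot)$ are bounded.*

*(iii) If $z^k\in S$ and $z^k\to z$, then $D_f(z,z^k)\to0$. If, in addition, $\{a^k\}\subseteq\operatorname{cl}S$ is bounded and $D_f(a^k,z^k)\to0$, then $a^k\to z$.*

*A closed proper convex function is a Legendre function when it is essentially smooth and essentially strictly convex [17, Section 26].*

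The entropy and $\frac12\|z\|^2$ belong to both classes [4, 9]. The next result combines [4, Theorem 3.14] and [9, Theorem 2.4.2] with an identity that follows by expanding $D_f$.

**Theorem 11** *Under the assumptions of Section 2, let $u\in S$. Then $P_iu\in S$. For all $p\in S$ and $a\in\operatorname{cl}S$,*
$$D_f(a,u)-D_f(a,p)-D_f(p,u)=\langle\nabla f(p)-\nabla f(u),\,a-p\rangle.$$
*A point $p\in C_i\cap S$ equals $P_iu$ if and only if this quantity is nonnegative for every $a\in C_i$.*

Finally, we state the convergence theorem of Censor and Herman [8, Theorem 6]. Our standing assumption that each $C_i$ meets $S$ guarantees the zone consistency used in its proof.

**Theorem 12** *Under the assumptions of Section 2, suppose that the weights $w_i^k$ with $i\in I(k)$ have a positive lower bound, and that each $i\le m$ belongs to infinitely many of the sets $I(k)$. Then, for every $z^0\in S$, the sequence (3) converges to a point of $C$.*
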